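# On Streaming Set Cover without Guessing the Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the streaming Set Cover theorem of Demaine, Indyk, Mahabadi and Vakilian. For $n$ elements, $m \ge n$ sets and a $\rho$-approximate off-line algorithm, the theorem provides, with high probability, an $O(4^{1/\delta}\rho)$-approximation in $O(4^{1/\delta})$ passes and $O(m \cdot n^{\delta}\log^2 n\log m)$ bits. Our algorithm is a single loop that never guesses the size of an optimal cover, and its analysis consists of one union bound and one recurrence. It makes only $O(1/\delta)$ passes, and a different value of one threshold gives the known improvement to an $O(\rho/\delta)$-approximation. For arbitrary $m$, the theorem holds with $O(n)$ additional bits, a term that cannot be dropped in general.

## 1 Introduction

An instance of Set Cover consists of a set $\mathcal{E}$ of $n$ elements and a collection $\mathcal{S} = \{S_1,\ldots,S_m\}$ of sets whose union is $\mathcal{E}$. The task is to find a smallest subcollection that still covers $\mathcal{E}$. We denote its size by OPT. In the streaming version, introduced in [11], the sets can only be read in sequential passes, and the memory is too small to hold them all.

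Demaine et al. [7] showed that constantly many passes and $\tilde{O}(m\cdot n^{\delta})$ space suffice to match any off-line algorithm up to a constant factor, for every fixed $\delta>0$ and $m\ge n$. Their algorithm is a branching recursion. At each node it runs one sampling method in case OPT is large and another in case OPT is small.

The simplest earlier approach we know, and the closest to ours, is due to Har-Peled et al. [8]. Their algorithm runs a separate copy for each of $O(\log n)$ guesses of OPT. Each copy repeatedly samples the uncovered elements, with a sample size proportional to its guess, and covers the sample by picking large sets and storing small ones. The analysis of the copy with the right guess uses a Chernoff bound and relative $(p,\varepsilon)$-approximations. Assadi [2] sharpened this algorithm, and Bateni et al. [4] gave a sketch-based algorithm built on the greedy method. Recently, Assadi and Sundaresan [3] proved a nearly matching lower bound on the trade-off with the number of passes, and adapted [8] to estimating OPT. All of these algorithms rely on guesses of OPT; see Figure 1.

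| Result | Approximation | Passes | Treatment of the unknown OPT |
|---|---|---|---|
| [7] | $O(4^{1/\delta}\rho)$ | $O(4^{1/\delta})$ | two cases in every recursive call |
| [8] | $O(\rho/\delta)$ | $2/\delta$ | parallel guesses |
| [2] | $1/\delta+\eta$, for $\rho=1$ | $2/\delta+1$ | parallel guesses |
| [4] | $O(\log n)$ | $O(1/\delta)$ | parallel guesses |
| Theorem 1 | $2^{1/\delta}\rho$ | $2/\delta-1$ | none needed |
| Corollary 1 | $(1/\delta+\eta)\rho$ | $2/\delta-1$ | none needed |

**Fig. 1.** Randomized algorithms using $\tilde{O}(m\cdot n^{\delta}+n)$ space, where $\tilde O$ hides factors polylogarithmic in $m$ and $n$. Here $1/\delta$ is a fixed integer, $0<\eta\le1$ is a constant, and $\rho$ is the off-line approximation factor.

**Our results.** The contribution of this paper is a simpler proof of the main theorem of [7]; the trade-offs themselves are essentially known. The proof has no guesses, parallel copies, set sampling or concentration inequalities. All random choices are made before the stream is read. Feasibility of the output, the number of passes and the space bound hold for every outcome of these choices.

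**Our techniques.** The algorithms of [8,2] shrink the set of uncovered elements by a factor of $n^\delta$ in each iteration. This calls for a sample whose size is proportional to OPT, so the guessing remains however their sampling step is analyzed.

We fix the sample sizes in advance. We take nested random samples of sizes about $n^{\delta}, n^{2\delta},\ldots,n$ and cover them one after another. With high probability, *any* $k$ sets that cover one sample miss at most $Lk$ elements of the next, where $L=\tilde{O}(n^\delta)$. To cover the missed elements, we pick each arriving set that covers more than $L$ new ones, store the other sets, and finish off-line. At most $k$ sets are picked during the pass, so the solution grows from $k$ to at most $2k+\rho\cdot\mathrm{OPT}$. Thus the picked sets are charged to the current solution, and no parameter depends on OPT.

The ingredients have earlier sources. Picking large sets and storing small ones is the size test of [8]. Our union bound is the element sampling calculation of [7], summed over all solution sizes in the manner of Occam's razor bounds [6]. Processing growing prefixes of a random order is familiar from greedy independent set and clustering algorithms [5,1]. What we add is their combination through the charging argument above.

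**Preliminaries.** We work in the model of [11,7].

**Definition 1 (Set Streaming Model).** *The algorithm knows $\mathcal{E}$ and $m$ beforehand, reads $S_1,\ldots,S_m$ in order during each pass, and finally reports the indices of a cover.*

We assume $m,n\ge2$, and $\log$ has base 2. The *projection* of a set $S$ on $U\subseteq\mathcal E$ is $S\cap U$. The off-line algorithm is a black box with approximation factor $\rho$ on instances with at most $n$ elements and $m$ sets. As in [7], we charge for storing its input but not for any further workspace. Both the greedy algorithm ($\rho=O(\log n)$) and exhaustive search ($\rho=1$) need only linear workspace.

Our space bounds display an additive term $O(n)$, which disappears when $m\ge n^{1-\delta}$. The statement in [7] has no such term, but the proof there establishes $O((m\cdot n^\delta+n)\log^2 n\log m)$ bits [7, proof of Lemma 10]. Accordingly, [8] assumes $m\ge n$, and [4] quotes the theorem with the additive term. Section 3 confirms that one of these conventions is necessary.

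## 2 A Constant Pass Algorithm

In this section we prove the following theorem, whose last sentence is the main theorem of [7]. Section 2.1 contains the only probabilistic step. Section 2.2 presents the algorithm and its analysis.

**Theorem 1 (Main Theorem).** *Let $0<\delta\le1$, let $c\ge2$ be a constant, and assume that an off-line $\rho$-approximation algorithm for* Set Cover *is available. Then there is a randomized set streaming algorithm that always returns a cover, makes at most $2\lceil1/\delta\rceil-1$ passes, and uses $O(m\cdot n^{\delta}\log n\log(mn)+n)$ bits. With probability at least $1-2(mn)^{1-c}$, the cover has size at most $2^{\lceil1/\delta\rceil}\rho\cdot\mathrm{OPT}$.*

*In particular, it is an $O(4^{1/\delta}\rho)$-approximation with $O(4^{1/\delta})$ passes and $O(m\cdot n^\delta\log^2n\log m)$ bits, plus $O(n)$ bits if $m<n^{1-\delta}$.*

Throughout, we use the parameters

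$$b=\lceil n^{\delta}\rceil,\qquad r=\lceil\log_b n\rceil,\qquad L=c\,b\ln(mn).$$

Since $b\ge n^\delta$ and $b\ge2$, we have $r\le\lceil1/\delta\rceil$ and $r\le\lceil\log n\rceil\le n$.

### 2.1 Nested Sampling

Let $\mathcal{E}_r=\mathcal{E}$. For $i=r,\ldots,2$, let $\mathcal{E}_{i-1}$ be a uniformly random subset of $\mathcal{E}_i$ of size $b^{i-1}$. Then $|\mathcal{E}_1|\le b$ and $|\mathcal{E}_{i-1}|\ge|\mathcal{E}_i|/b$.

**Definition 2.** *The samples are* successful *if, for each $2\le i\le r$, every collection $\mathcal{C}\subseteq\mathcal{S}$ that covers $\mathcal{E}_{i-1}$ leaves at most $L|\mathcal{C}|$ elements of $\mathcal{E}_i$ uncovered.*

**Lemma 1 (Nested Sampling Lemma).** *The samples are successful with probability at least $1-2(mn)^{1-c}$.*

*Proof:* Fix $i\ge 2$ and condition on $\mathcal{E}_i$. The empty collection never covers $\mathcal{E}_{i-1}$, so consider a fixed collection of $k\ge1$ sets that leaves more than $Lk$ elements of $\mathcal{E}_i$ uncovered. It covers $\mathcal{E}_{i-1}$ only if that sample avoids all of these elements, which has probability at most

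$$\Big(1-\frac{Lk}{|\mathcal{E}_i|}\Big)^{|\mathcal{E}_{i-1}|}\le e^{-Lk/b}=(mn)^{-ck}.$$

There are at most $m^k$ collections of size $k$ and at most $n$ values of $i$. Hence the samples fail with probability at most

$$n\sum_{k\ge1}m^k(mn)^{-ck}\le\sum_{k\ge1}(mn)^{(1-c)k}\le2(mn)^{1-c}.\qquad\square$$

### 2.2 Our Algorithm

The algorithm appears in Figure 2. It has a parameter $0<\varepsilon\le1$, and Theorem 1 needs only $\varepsilon=1$.

```
Nested-Sample-Set-Cover    ⟨⟨Input: ⟨ℰ, 𝒮, δ, ε⟩⟩⟩

Draw the nested samples ℰ_1 ⊆ ... ⊆ ℰ_r = ℰ
sol ← ∅
For i = 1, ..., r
    U ← elements of ℰ_i not covered by sol   ⟨⟨One pass; none if i = 1⟩⟩
    For each S in 𝒮                          ⟨⟨One pass⟩⟩
        If |S ∩ U| > L/ε
            Pick S: add it to sol and set U ← U \ S
        Else
            Store S ∩ U with the index of S
    Project the stored sets on U and cover U off-line
    Add the corresponding sets of 𝒮 to sol; erase the stored sets
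Return sol
```

**Fig. 2.** The algorithm. The solution sol is kept as a set of indices.

**Lemma 2.** *For any samples, each off-line call adds at most $\rho\cdot\mathrm{OPT}$ sets, and* sol *covers $\mathcal{E}_i$ after iteration $i$. In particular, the output covers $\mathcal E$.*

*Proof:* The set $U$ only shrinks during the inner loop. When that loop ends, every picked set is disjoint from $U$, and for every other $S$, projecting its stored part on $U$ gives exactly $S\cap U$. So the off-line algorithm receives every nonempty projection of an input set on $U$. An optimal cover of $\mathcal{E}$ also covers $U$, and therefore the call covers $U$ with at most $\rho\cdot\mathrm{OPT}$ sets. The elements of $\mathcal{E}_i\setminus U$ are already covered by sol. $\square$

**Lemma 3.** *For any samples, the algorithm makes $2r-1$ passes and uses $O(\varepsilon^{-1}m\cdot n^{\delta}\log n\log(mn)+n)$ bits.*

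*Proof:* The passes are marked in Figure 2. At any time there are at most $m$ stored sets, each with at most $L/\varepsilon$ elements. With their indices they take $O(m(L/\varepsilon)\log n)$ bits. We keep sol, $U$ and the current set as bit vectors, in $O(m+n)$ bits. Finally, we keep each $\mathcal{E}_{i-1}$ as a bit vector indexed by the elements of $\mathcal{E}_i$, which takes $\sum_{i=2}^r|\mathcal{E}_i|\le n+2b^{r-1}<3n$ bits. $\square$

**Lemma 4.** *If the samples are successful, the output has size at most $\rho\cdot\mathrm{OPT}\cdot\sum_{j=0}^{r-1}(1+\varepsilon)^j$.*

*Proof:* Let $k_i$ be the size of sol after iteration $i$, with $k_0=0$. We claim that the inner loop of iteration $i$ picks at most $\varepsilon k_{i-1}$ sets. For $i=1$ it picks none, because $|U|\le b\le L/\varepsilon$. For $i\ge2$, the iteration starts with $k_{i-1}$ sets that cover $\mathcal{E}_{i-1}$, so initially $|U|\le Lk_{i-1}$ by Definition 2. Each pick removes more than $L/\varepsilon$ elements from $U$, which proves the claim. Including the off-line call, we get

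$$k_i\le(1+\varepsilon)\,k_{i-1}+\rho\cdot\mathrm{OPT},$$

and the lemma follows by induction. $\square$

Theorem 1 follows from Lemmas 1–4 with $\varepsilon=1$, since $\sum_{j<r}2^j<2^r$, $r\le\lceil1/\delta\rceil$ and $\log(mn)\le2\log m\log n$. Apart from its $r$ off-line calls, the algorithm runs in polynomial time.

Smaller values of $\varepsilon$ recover the approximation factors of [8] and [2].

**Corollary 1.** *With the assumptions, number of passes and success probability of Theorem 1, each of the following is achievable:*

1. *approximation factor $2\lceil1/\delta\rceil\rho$ in $O(m\cdot n^{\delta}\log^2n\log m)$ bits, provided $m\ge n$;*
2. *approximation factor $(\lceil1/\delta\rceil+\eta)\rho$ in $O(\eta^{-1}\delta^{-2}m\cdot n^{\delta}\log n\log(mn)+n)$ bits, for any $0<\eta\le1$.*

*Proof:* For the first part take $\varepsilon=1/r$. The sum in Lemma 4 equals $r((1+1/r)^r-1)<2r$. The space bound follows from Lemma 3, because $r\le\lceil\log n\rceil$ and $\log(mn)\le2\log m$.

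For the second part take $\varepsilon=\eta/r^2$. For $j<r$ we have $j\varepsilon\le1$, so $(1+\varepsilon)^j\le e^{j\varepsilon}\le1+2j\varepsilon$. The sum is then at most $r+\varepsilon r(r-1)\le r+\eta$, and Lemma 3 again gives the space bound. $\square$

## 3 A Lower Bound

This section is not used in the proof of Theorem 1. It shows, by a routine reduction, that the additive term $O(n)$ is needed when there are very few sets. We use the following published result.

**Lemma 5 (From [9,10]).** *There is a constant $\gamma>0$ such that the following holds for all sufficiently large $n$. Suppose that Alice and Bob hold $X,Y\subseteq\{1,\ldots,n\}$ with $|X\cap Y|\le1$. Any randomized protocol that decides whether $X\cap Y=\emptyset$ with error at most $1/3$ exchanges at least $\gamma n$ bits in the worst case.*

**Theorem 2.** *For every constant $\alpha\ge1$ there is a constant $m_0$ with the following property. Any $p$-pass algorithm that returns an $\alpha$-approximate cover with probability at least $2/3$ on all instances with $n$ elements and $m_0$ sets uses $\Omega(n/p)$ bits.*

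*Proof:* Fix a partition of $\mathcal{E}=\{1,\ldots,n\}$ into $t=\lceil6\alpha/\gamma\rceil$ blocks of size at most $\lceil n/t\rceil$, and let $m_0=t+2$. Given $X$ and $Y$ as in Lemma 5, Alice holds the set $\mathcal{E}\setminus X$, while Bob holds $\mathcal{E}\setminus Y$ and the $t$ blocks. Then $\mathrm{OPT}\le3$. The parties can simulate an algorithm with $s$ bits of memory by exchanging $(2p-1)s$ bits, after which Bob knows its output.

With probability at least $2/3$, the output is a cover containing at most $3\alpha$ blocks. An element of $X\cap Y$ lies in no input set other than its block, so that block must be among them. Bob sends Alice the names of these blocks and the restriction of $Y$ to them, using at most $t+3\alpha\lceil n/t\rceil\le\gamma n/2+O(1)$ bits. (He gives up if the output has more than $3\alpha$ blocks.) Alice can now decide whether $X\cap Y=\emptyset$. By Lemma 5, $(2p-1)s\ge\gamma n/2-O(1)$. $\square$

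In particular, for $\rho=1$, $\delta=1/2$ and a suitable constant $m$, Theorem 1 would be false without its additive term.

## References

1. Kook Jin Ahn, Graham Cormode, Sudipto Guha, Andrew McGregor, and Anthony Wirth. Correlation clustering in data streams. In *Proc. of ICML*, 2015.
2. Sepehr Assadi. Tight space-approximation tradeoff for the multi-pass streaming set cover problem. In *Proc. of ACM PODS*, 2017. arXiv:1703.01847.
3. Sepehr Assadi and Janani Sundaresan. Settling the pass complexity of streaming set cover. In *Proc. of ACM STOC*, 2026. arXiv:2610.01007.
4. MohammadHossein Bateni, Hossein Esfandiari, and Vahab Mirrokni. Almost optimal streaming algorithms for coverage problems. In *Proc. of SPAA*, 2017. arXiv:1610.08096.
5. Guy Blelloch, Jeremy Fineman, and Julian Shun. Greedy sequential maximal independent set and matching are parallel on average. In *Proc. of SPAA*, 2012. arXiv:1202.3205.
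6. Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.
7. Erik D. Demaine, Piotr Indyk, Sepideh Mahabadi, and Ali Vakilian. On streaming and communication complexity of the set cover problem. In *Proc. of DISC*, 2014.
8. Sariel Har-Peled, Piotr Indyk, Sepideh Mahabadi, and Ali Vakilian. Towards tight bounds for the streaming set cover problem. In *Proc. of ACM PODS*, 2016. arXiv:1509.00118.
9. Bala Kalyanasundaram and Georg Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 5(4):545–557, 1992.
10. Alexander A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106(2):385–390, 1992.
11. Barna Saha and Lise Getoor. On maximum coverage in the streaming model & application to multi-topic blog-watch. In *Proc. of SDM*, pages 697–708, 2009.
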